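\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Matching Communities Without Matching Vertices in Correlated Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two graphs are subsampled with probability $s$ from a stochastic block model with $k$ equal-sized communities and average degree $d$, and the vertices of one graph are relabeled. Even after both graphs are clustered perfectly, it remains to decide which community of the first corresponds to which community of the second. We find the sharp threshold for this problem in sparse models where $k\to\infty$ at any rate up to a polynomial in the community size. If $s^2\max\{d,\ee k\}\ge1+\varepsilon$, every community can be matched. If $s^2\max\{d,\ee k\}\le1-\varepsilon$, only a vanishing fraction can. We also show that the threshold for matching a positive fraction of the vertices is $s^2d=1$. Hence, for $1/(\ee k)<s^2<1/d$, all communities can be matched although almost no vertex can.
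\end{abstract}

\section{Introduction}

The stochastic block model (SBM) \cite{HLL83} is the standard model of a network with communities, and its correlated version \cite{OGE16} describes two networks on the same users. R\'acz and Sridhar \cite{RS21} showed that matching the vertices of the two networks can improve clustering. Yang and Chung \cite{YC23} extended this to a growing number $k$ of communities. Under upper bounds on $k$, they proved that exact vertex matching has its threshold at $s^2d=\log n$, where $n$ is the number of vertices, $s$ is the subsampling probability and $d$ is the average degree of the parent graph.

For clustering, \cite{YC23} takes many communities of the same size. This setting contains a second matching problem. Clustering each graph gives two lists of $k$ statistically identical communities, in unrelated orders. \emph{When can we tell which community is which?} The answer determines when an attribute known for each community of one network can be transferred to an anonymized network.

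There are two obvious approaches. One is to match the vertices, which needs $s^2d\ge1$. The other is to align the two $k\times k$ tables of edge counts between communities, which needs $ks^2=\Omega(\log k)$. We show that neither condition is necessary. The threshold is
\[
s^2=\min\Big\{\frac1d,\ \frac1{\ee k}\Big\},
\]
where $\ee$ is Euler's number, and at this point the fraction of communities that can be matched jumps from zero to one.

\subsection{Correlated Stochastic Block Models}\label{sec:model}

Let $n=km$, and partition $[n]$ into communities $V_1,\dots,V_k$ of size $m$. The parent graph contains each intra-community pair with probability $p$ and each inter-community pair with probability $q$, independently. Put
\[
d=mp+(k-1)mq .
\]
The graphs $G_1$ and $G_2'$ each keep every parent edge independently with probability $s$. Let $\pi_*$ be uniform among the permutations of $[n]$ that map communities onto communities, and let $G_2=\pi_*(G_2')$. The \emph{community matching} $\theta_*\in S_k$ is defined by $\pi_*(V_a)=V_{\theta_*(a)}$.

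An estimator sees $G_1$ and $G_2$, knows $V_1,\dots,V_k$ and the parameters, and may be randomized. Up to relabeling $G_2$, this is the usual model with $\pi_*$ uniform on $S_n$, in which the partition of each graph is revealed. Corollary \ref{cor:hidden} removes this side information.

Throughout, $K$ is a fixed positive integer and we assume
\begin{align}
&k\to\infty,\qquad d\to\infty,\qquad k\le m^K,\label{a1}\\
&|\log(mq)|=o(\log m/\log\log m),\label{a2}\\
&q\le p,\quad\text{and either } mp=m^{o(1)}\text{ or }p=o(kq).\label{a3}
\end{align}
These conditions allow the scaling $p=\alpha\log m/m$, $q=\beta\log m/m$ of \cite{YC23}. More generally, $mq$ may be any fixed power of $\log m$, positive or negative.

\subsection{Related work and our contribution}

Results on correlated SBMs concern vertex matching \cite{OGE16,RS21,YC23,RS23}, recovery of the partition \cite{GRS22,RZ24}, and detection of the correlation \cite{CDGL25}. Nilizadeh et al.\ \cite{NKA14} matched communities as the first stage of a de-anonymization heuristic and evaluated it by simulation. We know of no earlier information-theoretic threshold for this task.

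The closest theorems are for correlated Erd\H{o}s--R\'enyi (ER) graphs. At subpolynomial degree, partial vertex matching has its threshold at $s^2d=1$ \cite{GML21,DD23}; see \cite{Vas26} for inhomogeneous graphs. At constant degree, Feng \cite{Feng25} showed that strong detection has its threshold at $s^2=\min\{1/d,\alpha_0\}$, where $\alpha_0\approx0.338$ is Otter's constant. Our threshold has the same form, but it governs the recovery of one of $k!$ permutations, and it lies at vanishing correlation.

We use several known ideas. The converse for communities adapts the conditional second moment method of Wu, Xu and Yu \cite{WXY23}, with Feng's count of invariant subgraphs. The achievability proof uses a labeled version of the signed tree counts of Mao et al.\ \cite{MWXY24,MWXY23}, and a variant of the dense subgraph estimator of Ding and Du \cite{DD23}. Chen et al.\ \cite{CDGL25} showed that community structure can help tree counting in detection. The constant $\ee$ comes from Cayley's formula, as it does in the planted subgraph problem of \cite{VA15}.

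Second moment estimates for tree counts give error probabilities that are far too large for a union bound over $k!$ candidates. Our main new step is Lemma \ref{lem:boost}, which overcomes this. It shows that if knowing $\theta_*$ would give even very weak information about individual vertices, then $\theta_*$ can be recovered exactly.

\section{Main Result}

Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. The constant $\varepsilon\in(0,1)$ is arbitrary. We write $\wedge$ for minimum and $\vee$ for maximum.

\subsection{Exact community matching}

\begin{theorem}[Achievability for community matching]\label{thm:ach}
In the model of Section \ref{sec:model}, if
\begin{equation}\label{eq:above}
s^2(d\vee \ee k)\ge1+\varepsilon,
\end{equation}
then some estimator satisfies $\hat\theta=\theta_*$ w.h.p.
\end{theorem}

\begin{theorem}[Converse for community matching]\label{thm:conv}
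In the model of Section \ref{sec:model}, if
\begin{equation}\label{eq:below}
s^2(d\vee \ee k)\le1-\varepsilon,
\end{equation}
then there is a constant $C=C(\varepsilon,K)$ such that every estimator satisfies $|\{a:\hat\theta(a)=\theta_*(a)\}|\le Ck/\log k$ w.h.p.
\end{theorem}

\begin{remark}[Edge counts do not suffice]\label{rem:counts}
If $ks^2=o(\log k)$, an estimator that sees only the numbers of edges inside and between communities matches $o(k)$ communities w.h.p. The proof is at the end of Appendix \ref{app:conv}.
\end{remark}

\subsection{Partial graph matching}

\begin{theorem}[Threshold for vertices]\label{thm:vertex}
Consider the model of Section \ref{sec:model}. If $s^2d\le1-\varepsilon$, then every estimator of $\pi_*$, even one that is given $\theta_*$, is correct on $o(n)$ vertices in expectation. If $s^2d\ge1+\varepsilon$, then some estimator that is not given $\theta_*$ is correct on $\Omega(n)$ vertices w.h.p.
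\end{theorem}

When $d\ge \ee k$, as in the scaling of \cite{YC23}, the thresholds for communities and for a positive fraction of the vertices coincide. They lie a factor $\log n$ below the exact matching condition of that paper. When $d<\ee k$, there is an intermediate phase $1/(\ee k)<s^2<1/d$ in which only the communities can be matched.

\subsection{Unknown communities}

\begin{corollary}\label{cor:hidden}
Let $\pi_*$ be uniform on $S_n$, and let the estimator see only the two graphs. Assume \eqref{a1}--\eqref{a3}, $p\ge2q$ and $mps\ge C_0\log n$, where $C_0$ is a large absolute constant. Then both partitions can be recovered exactly w.h.p. Under \eqref{eq:above}, so can the correspondence between them. Under \eqref{eq:below}, every estimator pairs $O(k/\log k)$ communities correctly w.h.p.
\end{corollary}

For example, fix $t\in(0,2)$ and $\kappa>0$, and take
\[
k=\lfloor m^t\rfloor,\qquad p=\frac{\sqrt k\log^2m}{m},\qquad q=\frac1{m\log m},\qquad s^2=\frac\kappa k .
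\]
Each graph can be clustered exactly. Since $s^2d\to0$, almost every vertex is isolated in $G_1\cap G_2'$. Nevertheless, all communities can be matched if $\kappa>1/\ee$, while almost none can if $\kappa<1/\ee$.

\section{Outline of Proof}

\subsection{Notation}

We identify a graph with its edge set. Let $A,B,B'$ be the adjacency matrices of $G_1,G_2,G_2'$. Put $J_\pi=\{e:A_eB_{\pi(e)}=1\}$ and $J=J_{\pi_*}=G_1\cap G_2'$. The \emph{block} $\{a,b\}$ consists of the variables $(A_e,B'_e)$ for the pairs $e$ between $V_a$ and $V_b$. Distinct blocks are independent.

For a pair $e$ with parent probability $p_e\in\{p,q\}$, let $\bar A_e=(A_e-p_es)/\sqrt{p_es(1-p_es)}$, and define $\bar B$ and $\bar B'$ likewise. Then
\[
\rho_e:=\E[\bar A_e\bar B'_e]=\frac{s(1-p_e)}{1-p_es}\le s .
\]
Let $\rho=(1-o(1))s$ be the value for inter-community pairs. For such pairs $e_1,\dots,e_4$,
\begin{equation}\label{eq:four}
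\E[\bar A_{e_1}\bar B'_{e_2}\bar A_{e_3}\bar B'_{e_4}]
=\ind_{13|24}+\rho^2\ind_{12|34}+\rho^2\ind_{14|23}+\zeta\ind_{1234}.
\end{equation}
Here $\ind_{13|24}$ indicates that $e_1=e_3$ and $e_2=e_4$, and similarly for the other patterns. The constant is $\zeta=\E[\bar A_e^2\bar B_e'^2]-1-2\rho^2$. Since $q\to0$ and $\E[\bar A_e^2\bar B_e'^2]\le(1+o(1))/q$, we have $|\zeta|\le2/q$. Here and below, inequalities are asserted for large $n$.

\subsection{Achievability for community matching}

For $R\subseteq[k]$, let $V_R=\bigcup_{a\in R}V_a$. The \emph{aligned model on $R$} is our model conditioned on $\theta_*=\mathrm{id}$ and restricted to $V_R$.

\begin{definition}
A \emph{scoring rule} maps every pair of graphs on $V_R$ to matrices $M_a\in[0,\infty)^{V_a\times V_a}$, $a\in R$, with $\|M_a\|_F\le1$. It is \emph{$\gamma$-informative} if, w.h.p.\ in the aligned model,
\begin{align}
&\sum_{v\in V_a}M_a(v,\pi_*(v))\ge\frac{\log^3k}{s\sqrt k}\quad\text{for at least $\gamma k$ indices }a\in R,\label{s1}\\
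&\sum_{a\in R}\sum_{v\in V_a}M_a(v,\pi_*(v))^2\le kmq.\label{s2}
\end{align}
\end{definition}

Condition \eqref{s1} is weak. A constant matrix of norm one makes its left side $1$, and the normalized matrix of $\pi_*$ makes it $\sqrt m$. When $ks^2$ is constant, we ask only for order $\log^3k$.

\begin{lemma}\label{lem:boost}
Let $\delta,\gamma\in(0,1)$ be constants. Suppose that every sequence of sets $R$ with $|R|\ge(1-\delta)k$ has a $\gamma$-informative scoring rule. Then some estimator satisfies $\hat\theta=\theta_*$ w.h.p.
\end{lemma}

To check a candidate $\theta$, we hold out a few communities and compute scores on the rest as if $\theta$ were correct. We then test whether each held-out community and its proposed partner attach to vertex pairs with high scores. For a wrong $\theta$, a suitable held-out set makes many of these tests independent and centered, whatever the scores are. This gives error probabilities small enough for a union bound.

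The next two lemmas supply the scores, one for each term in \eqref{eq:above}.

\begin{lemma}\label{lem:tree}
If $\ee ks^2=1+\varepsilon$ and $|R|\ge(1-\varepsilon/4)k$, there is a $\frac12$-informative scoring rule.
\end{lemma}

This rule counts trees whose vertices lie in distinct communities. About $(\ee k)^\ell$ such tree patterns with $\ell$ edges pass through a given community, and each contributes $\rho^{2\ell}$ to the squared signal-to-noise ratio.

\begin{lemma}\label{lem:dense}
Let $s^2d=1+\varepsilon$ and $|R|\ge(1-\varepsilon/4)k$. There is an estimator that returns a community-preserving injection $\phi$ from a subset of $V_R$ to $V_R$, such that w.h.p.\ in the aligned model $\phi$ agrees with $\pi_*$ on at least $c|V_R|$ vertices. Here $c=c(\varepsilon)>0$.
\end{lemma}

Appendix \ref{app:ach} proves these lemmas and Theorem \ref{thm:ach}.

\subsection{Impossibility for community matching}

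Let $\Q$ be the law under which $G_1$ and $G_2$ are independent, with the same marginals as before. Given $\pi_*=\pi$, the likelihood ratio with respect to $\Q$ is
\[
L_\pi=\prod_e\big(1+\rho_e\bar A_e\bar B_{\pi(e)}\big).
\]
Let $\mathcal F$ be the family of graphs on $[n]$ in which every component is a tree plus at most $K+2$ edges. This family is closed under taking subgraphs. Let $\tilde L_\theta$ be the average of $L_\pi\ind(J_\pi\in\mathcal F)$ over all $\pi$ that induce $\theta$.

\begin{lemma}\label{lem:second}
Under \eqref{eq:below}, $J\in\mathcal F$ w.h.p., and $\E_\Q[\tilde L_\theta^2]\le \ee^{C_1k}$ for all $\theta$, where $C_1=C_1(\varepsilon,K)>0$.
\end{lemma}

Theorem \ref{thm:conv} follows because $\ee^{C_1k}$ is much smaller than $k!$. The details are in Appendix \ref{app:conv}.

\subsection{Impossibility for partial graph matching}

If $s^2d\le1-\varepsilon$, a typical vertex lies in a small tree component of $J$. Suppose this tree has $j$ edges. Exchanging the images of its vertices with those of isolated vertices loses a factor of at most about $q^{-j}$ in posterior probability, and there are about $m^{j+1}$ such exchanges. Appendix \ref{app:vertex} turns this comparison into Theorem \ref{thm:vertex}.

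\section{Conclusion and Open Problems}

Community matching has an all-or-nothing transition at $s^2(d\vee \ee k)=1$. In particular, subsampling that keeps almost all users anonymous can still reveal the identity of every community. Three questions remain.

\begin{itemize}
\item \textbf{Efficient algorithms:} Our estimator searches over $S_k$. Can the threshold $\ee ks^2=1$ be reached in polynomial time when $k$ is polynomial in $n$?
\item \textbf{Other densities:} If $mq$ is polynomially small, the trees used in Lemma \ref{lem:tree} no longer occur in $J$. What is the threshold then?
\item \textbf{Multiple graphs:} Does a third correlated graph change the constant $1/\ee$?
\end{itemize}

\appendices

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

\subsection{Proof of Lemma \ref{lem:boost}}

\emph{The estimator.} Split $[k]$ into $h=\lceil4/\delta\rceil$ parts whose sizes differ by at most one. Let $\mathcal P$ be the family of unions of three distinct parts. Then $|\mathcal P|\le h^3$, each $P\in\mathcal P$ has size at most $\delta k$, and any three indices lie in a common $P$.

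Let $g=\lceil\log k\rceil$. For each $P$, put $R=[k]\setminus P$ and assign the elements of $R$ independently and uniformly to groups $R_1,\dots,R_g$.

For $\theta\in S_k$, let $G_2^\theta$ be $G_2$ relabeled by the increasing bijections $V_{\theta(a)}\to V_a$, and let $\bar B^\theta$ be its standardized adjacency matrix. Apply the scoring rule to the restrictions of $G_1$ and $G_2^\theta$ to $V_R$, obtaining $(M_a)_{a\in R}$. For $b\in P$, $v\in V_R$ and $i\in[g]$, define
\[
x_b(v)=\frac1{\sqrt m}\sum_{u\in V_b}\bar A_{uv},\qquad
y_b(v)=\frac1{\sqrt m}\sum_{u\in V_b}\bar B^\theta_{uv},\qquad
Z_{b,i}=\sum_{a\in R_i}\sum_{v,v'\in V_a}M_a(v,v')x_b(v)y_b(v').
\]
Say that $b$ \emph{passes} if $Z_{b,i}\ge\sqrt k\log k$ for at least $g/2$ values of $i$. Accept $\theta$ if, for every $P\in\mathcal P$, every $b\in P$ passes. We show that w.h.p.\ $\theta_*$ is the only accepted permutation.

If $g$ independent events each have probability at most $\log^{-2}k$, then at least half of them occur with probability at most
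\[
\eta:=(2/\log k)^g=k^{-\omega(1)}.
\]

\emph{The true matching is accepted.} The pair $(G_1,G_2^{\theta_*})$ follows the aligned model, so we may assume $\theta=\theta_*=\mathrm{id}$. Fix $P$. W.h.p.\ \eqref{s1} and \eqref{s2} hold. By the Chernoff bound, w.h.p.\ every group also contains at least $\gamma k/(2g)$ of the indices in \eqref{s1}.

Condition on $\pi_*$, the groups, and the graphs on $V_R$, and suppose these events hold. For fixed $b\in P$, the variables $Z_{b,1},\dots,Z_{b,g}$ use disjoint sets of unexposed blocks, so they are independent. The pairs $(x_b(v),y_b(\pi_*(v)))$ are i.i.d., standardized, and have correlation $\rho$. Their fourth moments satisfy \eqref{eq:four} with $\zeta/m$ in place of $\zeta$. Writing $\tilde M_a(v,v')=M_a(v,\pi_*(v'))\ge0$, we obtain
\begin{align*}
\E Z_{b,i}&=\rho\sum_{a\in R_i}\tr\tilde M_a\ge\frac\gamma8\sqrt k\log^2k,\\
\Var Z_{b,i}&=\sum_{a\in R_i}\Big(\|\tilde M_a\|_F^2+\rho^2\tr(\tilde M_a^2)+\frac\zeta m\sum_v\tilde M_a(v,v)^2\Big)\le4k.
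\end{align*}
By Chebyshev's inequality, $Z_{b,i}<\sqrt k\log k$ with probability at most $\log^{-2}k$. Thus $\theta_*$ is rejected with probability at most $o(1)+h^3k\eta=o(1)$.

\emph{Every other matching is rejected.} Condition on $\pi_*$ and the groups. Fix $\theta$ such that $\sigma=\theta_*^{-1}\theta$ moves $j\ge1$ indices. Some $P\in\mathcal P$ contains $\{\sigma^{-1}b,b,\sigma b\}$ for at least $j/h^3$ moved indices $b$. The graph joining each moved $b$ to $\sigma b$ is $3$-colorable. Hence these indices include a set $W$ with $|W|\ge j/(3h^3)$ and $W\cap\sigma W=\emptyset$.

The edges of $G_2^\theta$ between $V_a$ and $V_{a'}$ come from the block $\{\sigma a,\sigma a'\}$. So the scores depend only on blocks with both indices in $S=R\cup\sigma R$. By the choice of $P$ and $W$, the $2|W|$ indices $b,\sigma b$ with $b\in W$ are distinct and lie outside $S$. Therefore the blocks
\[
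\{b,a\}\quad\text{and}\quad\{\sigma b,\sigma a\},\qquad b\in W,\ a\in R,
\]
are all distinct, and the scores use none of them.

Given the scores, all the variables $x_b(v),y_b(v)$ with $b\in W$ and $v\in V_R$ are thus independent and standardized. The $Z_{b,i}$ with $b\in W$ and $i\in[g]$ are then independent, with mean zero and variance $\sum_{a\in R_i}\|M_a\|_F^2\le k$. Each reaches $\sqrt k\log k$ with probability at most $\log^{-2}k$. So $\theta$ is accepted with probability at most $\eta^{|W|}$.

At most $k^j$ permutations move exactly $j$ indices, and $\sum_{j\ge1}k^j\eta^{j/(3h^3)}=o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:tree}}

\emph{The scores.} Let $\ell=\lceil10\log\log k/\log(1+\varepsilon/3)\rceil$. Fix $a\in R$. Let $\mathcal T$ be the set of trees with $\ell$ edges whose vertex set is a subset of $R$ containing $a$. By Cayley's formula,
\[
N:=|\mathcal T|=\binom{|R|-1}{\ell}(\ell+1)^{\ell-1}.
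\]
Since $\ell\to\infty$ and $\ell=o(k)$, Stirling's formula gives $N^{1/\ell}=(1+o(1))\ee|R|$. As $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$, it follows that
\begin{equation}\label{eq:snr}
N\rho^{2\ell}\ge(1+\varepsilon/3)^\ell\ge\log^{10}k.
\end{equation}

An \emph{embedding} $\varphi$ of $T\in\mathcal T$ chooses a vertex $\varphi(b)\in V_b$ for each index $b$ of $T$. For $v\in V_a$, let
\[
X_T(v)=m^{-\ell/2}\sum_{\varphi:\,\varphi(a)=v}\ \prod_{\{b,b'\}\in T}\bar A_{\varphi(b)\varphi(b')},
\]
and define $Y_T(v)$ in the same way from $\bar B$. Put
\[
F(v,v')=\sum_{T\in\mathcal T}X_T(v)Y_T(v').
\]
Set $M_a(v,v')=|F(v,v')|/(m\sqrt N\log k)$ if $\|F\|_F\le m\sqrt N\log k$, and $M_a=0$ otherwise. This rule commutes with relabeling inside communities, so we analyze it with $\pi_*=\mathrm{id}$.

\emph{Moments.} The edges of a tree correspond to distinct blocks. Hence $\E[X_T(v)Y_T(v)]=\rho^\ell$, and $\E\tr F=mN\rho^\ell$. Let
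\[
\Delta=\frac1m\Big[16(\ell+1)\Big(1\vee\frac2{mq}\Big)\Big]^\ell .
\]
Since $\ell=O(\log\log m)$, assumption \eqref{a2} gives $\Delta=m^{-1+o(1)}$. We claim that
\begin{equation}\label{eq:moments}
\E\|F\|_F^2\le m^2N(1+\Delta),\qquad
\Var(\tr F)\le m^2N\Delta,\qquad
\E\sum_vF(v,v)^2\le m^2N\Delta.
\end{equation}

Expand $\|F\|_F^2$, $(\tr F)^2$ and $\sum_vF(v,v)^2$. Each is $m^{-2\ell}$ times a sum over trees $T,T'$, embeddings $\varphi_1,\varphi_2$ of $T$, and embeddings $\varphi_3,\varphi_4$ of $T'$. Odd-numbered embeddings are evaluated in $\bar A$ and even-numbered ones in $\bar B$. At the root $a$, the embeddings must agree according to the pattern $13|24$, $12|34$ or $1234$, respectively.

The expectation of a term factors over the edges of $T\cup T'$. For each edge of $T\cap T'$, choose one of the four terms of \eqref{eq:four}, and call its pattern the \emph{mark} of that edge. An edge of $T\setminus T'$ has weight $\rho$ and forces $\varphi_1=\varphi_2$ at both ends. An edge of $T'\setminus T$ has weight $\rho$ and forces $\varphi_3=\varphi_4$ at both ends. We give these last two kinds of edges the mark $12|34$.

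Fix $T,T'$ and the marks. At an index belonging to only one tree, the constraints leave one free vertex. At an index belonging to both, they leave at most two: either a common edge is incident to it, or both $\varphi_1=\varphi_2$ and $\varphi_3=\varphi_4$ are forced. Call a shared index \emph{fused} if only one free vertex remains. With $f$ fused indices, the number of quadruples of embeddings is $m^{2\ell+2-f}$.

Suppose $f=0$. Then the pattern $1234$ does not occur, and all marks at any index coincide. Since $T\cup T'$ is connected, every mark equals the root pattern. The root pattern $13|24$ forces $T=T'$ and contributes $m^2N$ in total. The root pattern $12|34$ contributes $m^2N^2\rho^{2\ell}=(\E\tr F)^2$. The root pattern $1234$ contributes nothing.

Suppose $f\ge1$, and let $u=|T'\setminus T|=|T\setminus T'|$. The edges marked $1234$ form a forest on the fused indices, so there are at most $f-1$ of them. The contribution of $T,T'$ and the marks is therefore at most
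\[
m^{2-f}(2/q)^{f-1}s^{2u}\le m\Big(1\vee\frac2{mq}\Big)^\ell s^{2u}
\]
in absolute value. There are at most $4^\ell$ choices of marks. The tree $T'$ has at most $u$ indices outside $T$, because the edge from each such index toward $a$ is not in $T$. So for given $T$ and $u$ there are at most $2^\ell(2k)^u(\ell+1)^{\ell-1}$ choices of $T'$. Since $ks^2\le1$, we have $\sum_{u\le\ell}(2ks^2)^u\le2^{\ell+1}$. All terms with $f\ge1$ thus total at most $m^2N\Delta$ in absolute value, which proves \eqref{eq:moments}.

\emph{Conclusion.} By \eqref{eq:snr}, \eqref{eq:moments} and the inequalities of Markov and Chebyshev, w.h.p.\ $\|F\|_F\le m\sqrt N\log k$ and $\tr F\ge mN\rho^\ell/2$. In that case
\[
\tr M_a\ge\frac{\sqrt N\rho^\ell}{2\log k}\ge\frac12\log^4k\ge\frac{\log^3k}{s\sqrt k}.
\]
The failure probability is the same for every $a$. So w.h.p.\ only $o(k)$ indices fail, and \eqref{s1} holds with $\gamma=1/2$. The left side of \eqref{s2} has expectation at most $k\Delta=o(kmq)$, so \eqref{s2} also holds w.h.p. \qed

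\subsection{Proof of Lemma \ref{lem:dense}}

In the second alternative of \eqref{a3}, first delete all intra-community edges, which replaces $p$ by $0$. In either alternative, the largest parent probability is now $\bar p=m^{-1+o(1)}$. Every vertex has the same expected degree $\lambda\in[1+\varepsilon/3,2]$ in the intersection graph $J$ on $V_R$. Put $n'=|V_R|$.

For a community-preserving injection $\phi:U\to V_R$, let $H_\phi$ consist of the edges $e$ of $G_1$ inside $U$ with $\phi(e)\in G_2$. Call $\phi$ \emph{admissible} if every $W\subseteq U$ meets at least $(1+\beta)|W|$ edges of $H_\phi$. The constant $\beta=\beta(\varepsilon)>0$ is chosen below. The estimator returns an admissible $\phi$ with largest domain.

We may take $\pi_*=\mathrm{id}$. It suffices to show that w.h.p.\ some admissible map has a domain of size $\Omega(n')$, and every admissible map moves fewer than $n'/\log m$ vertices.

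\emph{A large admissible map exists.} Let $X=\max_U(|J[U]|-|U|)$. Taking $U$ to be the union of the components that are not trees gives
\[
X\ge|J|-n'+\#\{\text{tree components of }J\}.
\]
All edge probabilities tend to zero, and all expected degrees equal $\lambda$. So any bounded initial part of the exploration from a vertex couples, with error $o(1)$, to a Poisson$(\lambda)$ branching process. The expected number of tree components, divided by $n'$, is therefore
\[
\sum_{j\ge1}\frac{j^{j-2}\lambda^{j-1}\ee^{-\lambda j}}{j!}+o(1)=\xi-\frac{\lambda\xi^2}2+o(1),
\]
where $\xi\in(0,1)$ solves $\xi=\ee^{-\lambda(1-\xi)}$. This is the classical formula for ER graphs. It follows that
\[
\E X/n'\ge(1-\xi)\big(\lambda(1+\xi)/2-1\big)-o(1).
\]
The main term is positive, because $\lambda=\log(1/\xi)/(1-\xi)>2/(1+\xi)$. Let $4\beta$ be its minimum over $\lambda\in[1+\varepsilon/3,2]$. Changing one edge changes $X$ by at most one, so the Efron--Stein inequality gives $\Var X\le n'$. Thus $X\ge2\beta n'$ w.h.p.

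Now let $U$ maximize $|J[U]|-(1+\beta)|U|$. Comparing $U$ with $U\setminus W$ shows that the identity on $U$ is admissible. The maximum is at least $X-\beta n'$, so $|J[U]|\ge\beta n'$ w.h.p. By the Chernoff bound, a fixed set of at most $c'n'$ vertices spans $\beta n'$ edges with probability at most $(\ee c'/\beta)^{\beta n'}$. For a small constant $c'$ this is at most $4^{-n'}$. A union bound gives $|U|>c'n'$ w.h.p.

\emph{A consequence of admissibility.} Let $\phi:U\to V_R$ be admissible, let $W$ be the set of vertices it moves, and put $w=|W|$. The restriction $\phi|_W$ consists of cycles inside $W$ and of paths that end outside $U$. Close each path into a cycle and fix all remaining vertices. This gives a community-preserving permutation $\psi$ of $V_R$ that agrees with $\phi$ on $U$ and is determined by $\phi|_W$. Put
\[
x=w-\#\{\text{cycles of }\psi\text{ inside }W\}\ge w/2 .
\]

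The permutation $\psi$ also acts on vertex pairs. Call an orbit of pairs \emph{antipodal} if its pairs join opposite points of one even cycle, and \emph{regular} otherwise. The length of a regular orbit is the least common multiple of the cycle lengths of its two endpoints. For a set $E$ of pairs, let
\[
\nu(E)=|E|-\#\{\text{regular orbits contained in }E\}.
\]
We claim that the set $E$ of edges of $H_\phi$ meeting $W$ satisfies
\begin{equation}\label{eq:charge}
\nu(E)\ge(1+\beta)x.
\end{equation}

Give $v\in W$ the charge $\chi(v)=1-1/j$ if it lies on a cycle of length $j$ inside $W$, and $\chi(v)=1$ otherwise. Put $\chi=0$ outside $W$. These charges sum to $x$. Give an edge of $E$ the charge $1-1/|O|$ if it lies in a regular orbit $O\subseteq E$, and charge $1$ otherwise. These charges sum to $\nu(E)$.

If $\{u,v\}$ lies in a regular orbit $O\subseteq E$, the cycles of $u$ and $v$ lie inside $U$ and have length at most $|O|$. Hence every edge $\{u,v\}\in E$ has charge at least $\chi(u)\vee\chi(v)$. Applying admissibility to the sets $W_t=\{v:\chi(v)>t\}$, we get
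\[
\nu(E)\ge\int_0^1\#\{e\in E:e\text{ meets }W_t\}\,dt\ge(1+\beta)\int_0^1|W_t|\,dt=(1+\beta)x .
\]

\emph{Admissible maps move few vertices.} Fix $W$ and $\phi|_W$, and let $z=1/(2\bar p)=m^{1-o(1)}$. We show that
\begin{equation}\label{eq:first}
\sum_Ez^{\nu(E)}\,\P\big(E\subseteq G_1,\ \psi(E)\subseteq G_2\big)\le \ee^{5w},
\end{equation}
where the sum is over all sets $E$ of pairs meeting $W$.

Decompose $E$ into complete orbits and maximal runs $e,\psi e,\dots,\psi^{j-1}e$ within the other orbits. Such a run involves only the $j+1$ distinct pairs $e,\dots,\psi^je$. Different pieces involve disjoint sets of pairs, so the summand in \eqref{eq:first} is a product over pieces. Since $p_e$ is constant along an orbit, the factors are bounded as follows.
\begin{itemize}
\item A run of length $j$ starting at $e$ contributes $z^j(p_es)^2(p_es^2)^{j-1}\le2^{-j}p_es^2$.
\item A regular orbit of length $j$ containing $e$ contributes $z^{j-1}(p_es^2)^j\le p_es^2$.
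\item An antipodal orbit of length $j$ contributes $(zp_es^2)^j\le1$. At most $w$ such orbits meet $W$.
\end{itemize}
The sum of $p_es^2$ over pairs meeting $W$ is at most $\lambda w\le2w$. So the factors of all possible pieces sum to at most $5w$, and \eqref{eq:first} follows.

For given $w\ge n'/\log m$ and $x$, there are at most $(\ee\log m)^w2^wm^x$ choices of $(W,\phi|_W)$. Indeed, choose $W$, mark one vertex on each cycle inside $W$, and specify the images of the $x$ unmarked vertices. This determines the images of the marked vertices.

We have $mz^{-(1+\beta)}\le m^{-\beta/2}$ and $w/2\le x\le w$. By \eqref{eq:charge} and \eqref{eq:first}, the probability that some admissible map moves at least $n'/\log m$ vertices is at most
\[
\sum_{w\ge1}w\big(2\ee^6m^{-\beta/4}\log m\big)^w=o(1).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:ach}}

Deleting edges independently from both graphs lowers $s$ to any smaller value. So we may assume that $\ee ks^2=1+\varepsilon$ or $s^2d=1+\varepsilon$. In the first case, combine Lemmas \ref{lem:boost} and \ref{lem:tree}.

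In the second case, take $\phi$ from Lemma \ref{lem:dense} and define
\[
M_a(v,v')=\sqrt{\frac{1\wedge mq}{m}}\ \ind(\phi(v)=v').
\]
Then $\|M_a\|_F^2\le1\wedge mq$, so this is a scoring rule and \eqref{s2} holds. W.h.p., at least $c|R|/2$ communities each contain at least $cm/2$ correctly matched vertices. For these communities the left side of \eqref{s1} is at least $m^{1/2-o(1)}$. The right side is at most $m^{o(1)}$, because $d\le km^{o(1)}$ by \eqref{a2} and \eqref{a3}. So the rule is $(c/4)$-informative, and Lemma \ref{lem:boost} applies. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\subsection{Proof of Lemma \ref{lem:second}}

\emph{The truncation.} Explore the component of a vertex in $J$ by breadth-first search. The number of children of each vertex is dominated by a sum of independent indicators with mean at most $1-\varepsilon$. By the Chernoff bound, the component has at most $L=O_\varepsilon(\log n)$ vertices with probability $1-o(1/n)$.

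Given the search tree, the unexamined pairs inside the component are present independently, each with probability at most $ps^2\le1/m$. On at most $L$ vertices, the probability of $K+2$ or more extra edges is at most $(L^2/m)^{K+2}$. This is $o(1/n)$ because $n\le m^{K+1}$. Hence $J\in\mathcal F$ w.h.p.

\emph{Reduction to counting graphs.} By symmetry, take $\theta=\mathrm{id}$. Let $\Gamma\cong(S_m)^k$ be the group of community-preserving permutations. For $\pi,\pi'\in\Gamma$, we have $L_\pi L_{\pi'}=\prod_OX_O$, where $O$ ranges over the orbits of $\pi^{-1}\pi'$ on pairs and
\[
X_O=\prod_{e\in O}\big(1+\rho_e\bar A_e\bar B_{\pi(e)}\big)\big(1+\rho_e\bar A_e\bar B_{\pi'(e)}\big)\ge0 .
\]
Under $\Q$, different orbits involve independent variables. In the expansion of $X_O$, only the empty product and the full product have nonzero mean. Hence $\E_\Q X_O=1+\rho_e^{2|O|}$ for $e\in O$. When $O\subseteq J_\pi$, each of the $2|O|$ factors equals $1/p_e$. Since $\rho_e\le s$, we obtain
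\[
\E_\Q[X_O\ind(O\subseteq J_\pi)]=s^{2|O|},\qquad
\E_\Q[X_O\ind(O\not\subseteq J_\pi)]\le1 .
\]

If $J_\pi\in\mathcal F$, the union $H$ of the orbits contained in $J_\pi$ also lies in $\mathcal F$. Therefore
\[
\E_\Q\big[L_\pi L_{\pi'}\ind(J_\pi\in\mathcal F)\big]\le\sum_{H\in\mathcal F:\ \pi^{-1}\pi'(H)=H}s^{2|H|}.
\]
Average over $\pi$ and $\pi'$. By Burnside's lemma, the right side becomes the sum of $s^{2|H|}$ over the $\Gamma$-orbits of $\mathcal F$. Color each vertex by its community. A $\Gamma$-orbit is then determined by the multiset of colored isomorphism types of its nontrivial components. Thus
\begin{equation}\label{eq:prod}
\E_\Q[\tilde L_\theta^2]\le\prod_D\big(1-s^{2|D|}\big)^{-1}\le\exp\Big(2\sum_Ds^{2|D|}\Big).
\end{equation}
Here $D$ ranges over the types of $k$-colored graphs with at least one edge that consist of a tree plus at most $K+2$ edges.

\emph{Counting.} Let $t_j$ be the number of types of rooted $k$-colored trees with $j$ vertices. Let $\Phi_h$ be the generating function, by number of vertices, of those of height at most $h$. Then $\Phi_0(y)=ky$ and
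\[
\Phi_{h+1}(y)=ky\exp\Big(\sum_{i\ge1}\Phi_h(y^i)/i\Big).
\]
Put $\kappa=(1-\varepsilon/2)/\ee$ and $y=\kappa/k$. We have $\Phi_h(y^i)\le y^{i-1}\Phi_h(y)$. So $\Phi_h(y)\le1$ implies $\Phi_{h+1}(y)\le\kappa\exp(1/(1-y))\le1$. By induction $\sum_jt_jy^j\le1$, and hence $t_j\le(k/\kappa)^j$. Consequently,
\[
\sum_Ds^{2|D|}\le\sum_{j\ge2}t_j\,j^{2K+4}s^{2(j-1)}
\le\frac k\kappa\sum_{j\ge2}j^{2K+4}\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^{j-1}=O_{\varepsilon,K}(k).
\]
Together with \eqref{eq:prod}, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

Let $\mathcal A_\theta$ be the event that $\hat\theta$ and $\theta$ agree on at least $j$ indices. For a fixed $\hat\theta$ and a uniform $\theta$, this has probability at most $\binom kj(k-j)!/k!=1/j!$. By Lemma \ref{lem:second} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\P(\mathcal A_{\theta_*})\le\P(J\notin\mathcal F)+\frac1{k!}\sum_\theta\E_\Q\big[\tilde L_\theta\ind(\mathcal A_\theta)\big]
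\le o(1)+\big(\ee^{C_1k}/j!\big)^{1/2}.
\end{equation}
For $j=\lceil2C_1k/\log k\rceil$ we have $\log j!=(2+o(1))C_1k$, so the right side tends to zero. \qed

\begin{proof}[Proof of Remark \ref{rem:counts}]
Consider a block of $N$ pairs with correlation $\rho_e$. Averaging its likelihood ratio over all permutations of the pairs gives the likelihood ratio of the two edge counts. This equals $\sum_{i=0}^N\rho_e^if_i(A)f_i(B)$, where
\[
f_i(A)=\binom Ni^{-1/2}\sum_{|E|=i}\ \prod_{e\in E}\bar A_e .
\]
The $f_i$ are orthonormal, so the second moment is at most $(1-s^2)^{-1}$. For the two full tables, it is at most $(1-s^2)^{-k(k+1)/2}=\ee^{o(k\log k)}$. The argument in \eqref{eq:cs}, without truncation, now applies with $j=\lceil\delta k\rceil$ for every fixed $\delta>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:vertex}}\label{app:vertex}

If $s^2d\ge1+\varepsilon$, thin the graphs until equality holds. Recover $\theta_*$ by Theorem \ref{thm:ach}, and apply Lemma \ref{lem:dense} with $R=[k]$.

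Now let $s^2d\le1-\varepsilon$. Reveal $\theta_*$ and relabel so that $\theta_*=\mathrm{id}$. Since $d\to\infty$, we have $s\le1/2$. The posterior law of $\pi_*$ on $\Gamma$ is
\begin{equation}\label{eq:post}
\mu(\pi)\propto\prod_{e\in J_\pi}w_e,\qquad
w_e=\frac{1-2p_es+p_es^2}{p_e(1-s)^2}\in\Big[1,\frac4{p_e}\Big].
\end{equation}

\emph{A degree bound.} Let $D_b(v)$ and $D_b'(v)$ be the numbers of neighbors of $v$ in $V_b$, in $G_1$ and $G_2$ respectively. Let $p_{ab}$ be the parent probability of the block $\{a,b\}$. We claim that w.h.p.
\begin{equation}\label{eq:deg}
\sum_b\frac{D_b(v)D_b'(v')}{mp_{ab}}\le\Xi\qquad\text{for all $a$ and all }v,v'\in V_a,
\end{equation}
where $\Xi=m^{o(1)}$ is deterministic.

Condition on $\pi_*$. A sum of independent indicators exceeds twice its mean plus $\log^2m$ with probability $\ee^{-\Omega(\log^2m)}$, which permits a union bound over polynomially many sums. So w.h.p.\ every term in \eqref{eq:deg} is at most
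\[
\frac{(2mp_{ab}s+\log^2m)^2}{mp_{ab}}\le8+\frac{2\log^4m}{mq}.
\]
For fixed $v,v'$, the terms with $b\ne a$ are independent. The expected number of nonzero ones is at most $(k-1)((mqs)^2+mqs^2)\le mq+1$. So w.h.p.\ every sum in \eqref{eq:deg} has at most $2mq+3+\log^2m$ nonzero terms. The claim follows from \eqref{a2}.

\emph{Typical permutations.} Fix a vertex $v$ and an integer $L\ge1$. Let $\Omega$ be the set of $\pi\in\Gamma$ such that $J_\pi$ has at least $\varepsilon m/2$ isolated vertices in every community, and the component of $v$ in $J_\pi$ is a tree with at most $L$ edges.

The total $J$-degree of a community is a sum of independent variables in $[0,2]$, with mean at most $(1-\varepsilon)m$. It exceeds $(1-\varepsilon/2)m$ with probability $\ee^{-\Omega(m)}$. The component of $v$ in $J$ has expected size at most $1/\varepsilon$. By the exploration in Appendix \ref{app:conv}, the probability that it has at most $L+1$ vertices and contains a cycle is at most $(L+1)^2/m$. Hence
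\begin{equation}\label{eq:omega}
\P(\pi_*\notin\Omega)\le\frac1{\varepsilon L}+o(1).
\end{equation}

\emph{Switching.} Fix graphs satisfying \eqref{eq:deg}, and a vertex $v'$ in the community of $v$. Let $T\subseteq G_1$ be a tree that contains $v$ and has $j\le L$ edges. Let $\psi$ be a community-preserving injection on its vertices with $\psi(v)=v'$ and $\psi(T)\subseteq G_2$. Let $\Omega(T,\psi)$ be the set of $\pi\in\Omega$ that extend $\psi$ and for which $T$ is a component of $J_\pi$.

Given $\pi\in\Omega(T,\psi)$, choose for each vertex $x$ of $T$ an isolated vertex $u_x$ of $J_\pi$ in the same community, with the $u_x$ distinct and outside $T$. There are at least $(\varepsilon m/4)^{j+1}$ choices. Obtain $\pi'$ by exchanging the images of $x$ and $u_x$ for every $x$. Then $J_{\pi'}\supseteq J_\pi\setminus T$, so \eqref{eq:post} gives
\[
\mu(\pi')\ge\mu(\pi)\prod_{e\in T}(p_e/4).
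\]
For fixed $(T,\psi)$, the permutation $\pi'$ determines $u_x=\pi'^{-1}(\psi(x))$, and hence determines $\pi$. Since $\mu$ has total mass one,
\[
\mu(\Omega(T,\psi))\le\frac4{\varepsilon m}\prod_{e\in T}\frac{16}{\varepsilon mp_e}.
\]

Every pair $(T,\psi)$ can be built from $(v,v')$ by repeatedly attaching a leaf together with its image. At each step there are at most $L$ places to attach it, and \eqref{eq:deg} bounds the sum of $1/(mp_e)$ over the choices of the leaf and its image. Thus, uniformly in $v'$,
\[
\mu\big(\{\pi\in\Omega:\pi(v)=v'\}\big)\le\frac4{\varepsilon m}\sum_{j=0}^L\Big(\frac{16L\Xi}{\varepsilon}\Big)^j=m^{-1+o(1)}.
\]
Together with \eqref{eq:omega}, this gives $\P(\hat\pi(v)=\pi_*(v))\le1/(\varepsilon L)+o(1)$, uniformly over vertices $v$ and estimators $\hat\pi$. Summing over $v$, and letting $n\to\infty$ and then $L\to\infty$, proves the theorem. \qed

\section{Proof of Corollary \ref{cor:hidden}}

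We use the following result of Chen and Xu \cite[Table 1]{CX16}. There is an absolute constant $C$ such that, in an SBM with communities of size $m$ and edge probabilities $p'>q'$, maximum likelihood recovers the partition w.h.p.\ whenever
\[
m(p'-q')^2\ge Cp'(1-q')\log n .
\]
Each of our graphs is such an SBM, with $p'=ps$ and $q'=qs$. Since $p\ge2q$, the condition holds when $C_0\ge4C$. So both partitions can be recovered w.h.p.

Relabel each graph, uniformly at random subject to its recovered communities becoming $V_1,\dots,V_k$ in some order. Up to an event of probability $o(1)$, this gives the model of Section \ref{sec:model}, and Theorem \ref{thm:ach} applies. The converse follows from Theorem \ref{thm:conv}, since revealing the partitions can only help an estimator. \qed

\end{document}
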